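# Symmetric Single Index Learning in One Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Zweig and Bruna proved that preconditioned gradient flow on a DeepSets student recovers the hidden direction of a symmetric single index model. For information exponent $s>1$ and initial correlation $r_0$, they reach accuracy $\epsilon$ in time $O(2^{s^2}r_0^{-4s}+\log\frac1\epsilon)$. Their proof follows three coupled statistics through six phases.

In this work, we give a proof with no division into phases. A single scalar $\varphi$, the minimum of an alignment and a power of the norm, satisfies $\dot\varphi\gtrsim\varphi^4(1-\varphi)$ along the whole trajectory. One integration yields the theorem, under weaker hypotheses and with the smaller bound $O(r_0^{-3s}+\log\frac1\epsilon)$.

## 1 Introduction

Single index models are a standard test case for feature learning, largely because their training dynamics are so small. With Gaussian inputs and weights on the sphere, population gradient flow reduces to one equation for the correlation with the hidden direction. This correlation increases, and the learning time follows by separating variables [1, 2].

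Zweig and Bruna [13] extended this theory to permutation invariant targets learned by DeepSets [12]. There the weights are complex, and their norm is regularized rather than fixed. The natural statistics are then the modulus of the correlation, its phase, and the mass orthogonal to the target. The modulus can decrease at first, so one must show that the flow avoids the saddle at zero correlation. The proof in [13] does this with six stopping times, carrying bounds on all three statistics from each to the next.

In this work, we show that one scalar still suffices. After normalization, the modulus and the phase combine into an alignment $c$ that never decreases. A suitable power $b$ of the norm can decrease, but only while it exceeds $c$. The minimum of $b$ and $c$ therefore never sees the initial dip, and it obeys a closed differential inequality. This proves the main theorem of [13, Theorem 4.2] in full. We derive the dynamics directly from the loss and use no lemma of [13].

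## 2 Setup

The model, the loss and the flow are those of [13].

### 2.1 Notation

We write $\langle u,h\rangle=\sum_k u_k\overline{h_k}$ for the inner product on $\mathbb C^M$ or $\ell^2$, and $u\cdot h=\sum_k u_kh_k$ for the bilinear pairing. The adjoint of $A$ is $A^\dagger$, and $P_A$ is the orthogonal projection onto its range. For a real function $L$ of $w=w_R+iw_C$, we set $\nabla L=\nabla_{w_R}L+i\nabla_{w_C}L$. Equivalently, $dL=\operatorname{Re}\langle dw,\nabla L\rangle$.

### 2.2 Teacher Function and Information Exponent

The input $x\in(S^1)^N$ consists of the eigenvalues of a Haar distributed $N\times N$ unitary matrix. Its features are the normalized power sums $p_k(x)=k^{-1/2}\sum_n x_n^k$, collected in $p=(p_1,p_2,\dots)$. The teacher is

$$F(x)=f(h^*\cdot p(x)),\qquad f(z)=\sum_{1\le j\le\sqrt N}\frac{\alpha_j}{\sqrt{j!}}z^j,$$

where $h^*$ is a unit vector supported on the indices $k\le\sqrt N$. The *information exponent* $s$ is the least $j$ with $\alpha_j\ne0$.

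### 2.3 DeepSets Student Function

Let $\sigma(z)=\sum_{k\ge1}\sigma_kz^k$ be analytic on the closed unit disk, and freeze weights $a_1,\dots,a_M\in S^1$. The student with trainable weights $w\in\mathbb C^M$ is

$$F_w(x)=g\Big(\sum_{j=1}^M w_j\sum_{n=1}^N\sigma(a_jx_n)\Big),\qquad g(z)=\frac{\alpha_s}{|\alpha_s|\sqrt{s!}}z^s.$$

Expanding $\sigma$ gives $F_w(x)=g(Aw\cdot p(x))$, where $A_{kj}=\sqrt k\,\sigma_ka_j^k$.

The flow below uses $(A^\dagger A)^{-1}$, so $A:\mathbb C^M\to\ell^2$ is taken to be injective. By the Vandermonde determinant, this holds whenever the $a_j$ are distinct and $\sigma_1,\dots,\sigma_M$ are nonzero.

### 2.4 The Loss

The student is trained on the regularized correlation loss

$$L(w)=-\operatorname{Re}\mathbb E\big[F(x)\overline{F_w(x)}\big]+\frac{|\alpha_s|}2\|Aw\|^{2s}.$$

**Proposition 2.1.** *The loss has the closed form*

$$L(w)=|\alpha_s|\Big(-\operatorname{Re}\big(\langle Aw,h^*\rangle^s\big)+\tfrac12\|Aw\|^{2s}\Big).\tag{1}$$

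This formula is from [13], and Appendix A repeats its derivation for completeness. The convergence proof uses the model only through (1).

## 3 Related Work

### 3.1 Single Index Learning

The information exponent was introduced by Ben Arous, Gheissari and Jagannath [1]. For Gaussian inputs, gradient flow is analyzed through the correlation in [2], and through a normalized correlation under anisotropic data in [9]. Waber et al. [11] study feature learning under cyclic symmetry, with Gaussian inputs and spherical SGD. In these works the norm of the index vector is fixed or normalized away.

The closest work is [13], which contains the only earlier proof of the theorem that we know. Its first phase shows that a scale invariant ratio, $r^2/v$ in the notation below, increases until $v$ becomes small. Our alignment is also scale invariant. It includes the phase and is measured against $P_Ah^*$ instead of $h^*$, and it is monotone for all time.

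### 3.2 Homogeneous Flows and Separable Lyapunov Functions

The proof borrows two known ideas. The first is to split a flow into radial and tangential parts, as Lyu and Li [8] do for homogeneous networks. Hou, Li and Zhang [6] similarly track a norm and a nondecreasing normalized correlation in rank-one matrix recovery.

The second is to control a coupled system through the worst of its suitably rescaled coordinates. This is the max-separable Lyapunov function of small-gain theory and monotone systems [7, 10, 5]. We need no theorem from these works. Our contribution is a choice of coordinates for the flow of [13] in which the two ideas give an explicit scalar inequality.

## 4 Efficient Recovery with Gradient Flow

### 4.1 Defining the Dynamics

We study the preconditioned gradient flow

$$\dot w=-\frac1{s|\alpha_s|}(A^\dagger A)^{-1}\nabla L(w).\tag{2}$$

Put $u=Aw$. As in [13], recovery is expressed in terms of

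$$m=\langle u,h^*\rangle=re^{i\theta},\qquad v=\|u-mh^*\|^2=\|u\|^2-r^2,\qquad \delta=1-\|P_Ah^*\|^2.$$

The student sees only the part of $h^*$ that lies in the range of $A$. We therefore set

$$q=P_Ah^*,\qquad \kappa=\|q\|=\sqrt{1-\delta},\qquad \rho=\|u\|,\qquad \zeta=\frac{m}{\kappa\rho}.$$

Since $m=\langle u,q\rangle$, we have $|\zeta|\le1$. Our two statistics are the *alignment* and the *size*,

$$c=\operatorname{Re}(\zeta^s),\qquad b=(\rho/\kappa)^{s/2}.$$

**Theorem 4.1.** *Suppose $\rho_0=1$ and $\delta<1$. Then the flow (2) exists for all $t\ge0$, keeps $\rho\le1$, and satisfies*

$$\dot u=\overline m^{\,s-1}q-\rho^{2s-2}u.\tag{3}$$

*If $s>1$, then $\rho>0$ at all times, and*

$$\dot c=s\lambda\big(|\zeta|^{2s-2}-c^2\big),\qquad \dot b=\frac s2\lambda\,b\,(c-b^2),\qquad\text{where }\lambda=\kappa^{2s-2}b^{2-4/s}.\tag{4}$$

The proof is a direct differentiation, given in Appendix B. In these coordinates the approximation error $\delta$ only changes the speed of the flow by a constant factor.

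### 4.2 Provable Learning

**Theorem 4.2.** *Fix $0<\epsilon<1$ and a constant $K>0$. Suppose that:*

- *(i) Nonzero correlation: $r_0>0$.*
- *(ii) Phase: $\cos s\theta_0>0$.*
- *(iii) Unit norm: $v_0=1-r_0^2$.*
- *(iv) Approximation: $\delta\le\min(\epsilon/2,\,K/s)$.*

*Then the flow (2) satisfies*

$$r_t\ge1-\epsilon,\qquad\cos s\theta_t\ge1-\epsilon,\qquad v_t\le\epsilon$$

*for every $t\ge T$, where*

$$T=\begin{cases}2\log\frac1\epsilon & s=1,\\[4pt] e^{2K}\Big(3\,(r_0^s\cos s\theta_0)^{-3}+\log\frac1\epsilon\Big) & s>1.\end{cases}$$

**Remark 4.3.** This contains [13, Theorem 4.2]. That theorem assumes (i) and (iii), together with $\cos s\theta_0\ge\frac12$ and $\delta\le\min(\epsilon/2,O(s^{-s}r_0^4))$. If $K$ is the constant in the last bound, then (iv) holds because $r_0\le1$. For $s>1$ we obtain

$$T\le e^{2K}\Big(24\,r_0^{-3s}+\log\frac1\epsilon\Big)=O\Big(2^{s^2}r_0^{-4s}+\log\frac1\epsilon\Big),$$

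with a constant independent of $s$, $r_0$ and $\epsilon$. For $\epsilon\ge1$ the conclusion already holds at time zero.

The proof is in Appendix C. For $s=1$, equation (3) is linear. For $s>1$, we read off from (4) that $\varphi=\min(b,c)$ satisfies

$$\dot\varphi\ge\kappa^{2s-2}\varphi^4(1-\varphi).\tag{5}$$

The exponent $s/2$ in the definition of $b$ is chosen for this purpose. It makes $b$ move toward $\sqrt c$, which lies above $c$, so $b$ grows at a definite rate whenever it is the smaller of the two.

### 4.3 Initialization Guarantees

Theorem 4.2 is deterministic. To complete the picture, we also check its hypotheses for the activation and random initialization of [13, Corollary 4.7].

**Corollary 4.4.** *Let $\xi=1-N^{-1/2}$, $\sigma(z)=(1+\xi z)\arctan(\xi z)$ and $M\ge N^3$. Draw the $a_j$ independently and uniformly from $S^1$. Set $w_0=\omega/\|A\omega\|$ for an independent standard complex Gaussian $\omega\in\mathbb C^M$. For fixed $s$ and $\epsilon$ and all large $N$, with probability at least $1/3$ the conclusion of Theorem 4.2 holds with*

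$$T=\begin{cases}2\log\frac1\epsilon & s=1,\\[4pt] O_s\big((\sqrt N\log N)^{3s/2}+\log\frac1\epsilon\big) & s>1.\end{cases}$$

The dependence on $N$ in [13] is $N^{7s}$. The proof is in Appendix D and plays no part in that of Theorem 4.2.

## 5 Discussion

### 5.1 Comparison with the Original Proof

Inequality (5) replaces the six phases of [13, Appendix E] and the two comparison lemmas on which they rely. Three tasks in that proof disappear.

First, the correlation needs no separate protection from the saddle, since $r\ge\kappa^2\varphi^2$ and $\varphi$ is nondecreasing. Second, the modulus, phase and orthogonal mass need not be improved in turn, since $\varphi$ bounds all three at once. Third, no error term in $\delta$ has to be dominated. This is why (iv) does not involve $r_0$.

### 5.2 Limitations

Like the original theorem, ours concerns the population flow and recovers $h^*$ only up to an $s$th root of unity. We do not treat stochastic gradient descent or initial phases with $\cos s\theta_0\le0$. We also do not claim that the exponent $3s$ is sharp.

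## 6 Conclusion

Symmetric single index learning can be analyzed in the same way as its Gaussian counterpart, by integrating one inequality for one monotone quantity. In the symmetric setting that quantity is the smaller of the alignment and the size.

## A Proof of Proposition 2.1

For a finitely supported multi-index $\mu$, write $p^\mu=\prod_kp_k^{\mu_k}$ and $\mu!=\prod_k\mu_k!$, and call $\sum_kk\mu_k$ its weight. The moment formula of Diaconis and Shahshahani [4], in the form of [3, Theorem 2.1], states that

$$\mathbb E\big[p^\mu\overline{p^\nu}\big]=\mu!\,\mathbf 1_{\mu=\nu}$$

when both weights are at most $N$. If the weights differ, the expectation vanishes by invariance under $x\mapsto e^{i\tau}x$. So the formula holds as soon as $\mu$ has weight at most $N$.

For $j\le\sqrt N$, every monomial of $(h^*\cdot p)^j$ has weight at most $N$. With $u=Aw$, the multinomial theorem gives

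$$\mathbb E\big[(h^*\cdot p)^j\,\overline{(u\cdot p)^s}\big]=\mathbf 1_{j=s}\sum_{\sum_k\mu_k=s}\Big(\frac{s!}{\mu!}\Big)^2\mu!\,(h^*)^\mu\,\overline{u^\mu}=\mathbf 1_{j=s}\,s!\,\langle h^*,u\rangle^s.$$

Termwise integration is valid because $\sum_k|u_k|\sup|p_k|\le N\|w\|_1\sum_k|\sigma_k|<\infty$. Hence $\mathbb E[F\overline{F_w}]=|\alpha_s|\langle h^*,u\rangle^s$, and taking real parts gives (1). ∎

## B Proof of Theorem 4.1

Differentiating (1) gives

$$\nabla L=s|\alpha_s|\,A^\dagger\big(-\overline m^{\,s-1}h^*+\rho^{2s-2}u\big).$$

Since $A(A^\dagger A)^{-1}A^\dagger=P_A$, equation (3) follows. Pairing it with $u$ and with $q$ gives

$$\tfrac12\tfrac{d}{dt}\rho^2=\operatorname{Re}(m^s)-\rho^{2s},\qquad \dot m=\kappa^2\overline m^{\,s-1}-\rho^{2s-2}m.\tag{6}$$

The first expression is at most $\rho^s-\rho^{2s}$, so $\rho$ never exceeds $1$. As $A$ is injective, $w$ stays bounded, and the polynomial differential equation (2) has a unique solution for all $t\ge0$.

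Now let $s>1$. The origin is then an equilibrium, so $\rho>0$ by uniqueness. Observe that $\lambda=\kappa^s\rho^{s-2}$ and $\lambda b^2=\rho^{2s-2}$. Substituting $m=\kappa\rho\zeta$ in (6),

$$\frac{\dot\rho}\rho=\lambda(c-b^2),\qquad \dot\zeta=\frac{\dot m}{\kappa\rho}-\frac{\dot\rho}{\rho}\,\zeta=\lambda\big(\overline\zeta^{\,s-1}-c\,\zeta\big).$$

Finally, $\dot b=\frac s2b\,\dot\rho/\rho$ and $\dot c=s\operatorname{Re}(\zeta^{s-1}\dot\zeta)$, which gives (4). ∎

## C Proof of Theorem 4.2

By (iii) and (iv), we have $\rho_0=1$ and $\delta\le\frac12$, so Theorem 4.1 applies.

### C.1 Case $s=1$

Equation (3) gives $u_t=e^{-t}u_0+(1-e^{-t})q$. Put $\beta=(1-e^{-t})(1-\delta)$.

Since $\operatorname{Re}m_0>0$ and $\langle q,h^*\rangle=1-\delta$, we have $r_t\cos\theta_t>\beta\ge0$. Both factors are at most $1$, so both are at least $\beta$.

The statistic $v$ is a convex function of $u$. It is at most $1$ at $u_0$ and equals $\kappa^2-\kappa^4\le\delta$ at $q$. Hence $v_t\le e^{-t}+(1-e^{-t})\delta=1-\beta$.

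For $t\ge2\log\frac1\epsilon$ we have $\beta\ge(1-\epsilon^2)(1-\epsilon/2)\ge1-\epsilon$, as required.

### C.2 Case $s>1$

Since $c^2\le|\zeta|^{2s}\le|\zeta|^{2s-2}$, equation (4) shows that $c$ is nondecreasing. Also

$$b_0\ge1\ge c_0\ge r_0^s\cos s\theta_0>0.$$

Thus $\varphi=\min(b,c)$ stays in $(0,1]$, and $\varphi_0=c_0$.

**The differential inequality.** We have $|\zeta|\ge c^{1/s}$, and $c^{-2/s}\ge1+\frac2s(1-c)$ by convexity. So at all times

$$\dot c\ge s\lambda c^2(c^{-2/s}-1)\ge\lambda c^2(1-c).$$

Whenever $b\le c$, we have $c-b^2\ge b(1-b)\ge0$, and so

$$\dot b\ge\lambda b^2(1-b).$$

The function $\varphi$ is locally Lipschitz. Wherever it is differentiable, its derivative is that of whichever of $b,c$ attains the minimum. Hence $\dot\varphi\ge\lambda\varphi^2(1-\varphi)$ almost everywhere. Since $0\le2-4/s\le2$, we also have $\lambda\ge\kappa^{2s-2}\varphi^2$. This proves (5) almost everywhere, and in particular $\varphi$ is nondecreasing.

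**Integration.** Let $t\ge T$. We claim that $\varphi_t\ge1-\epsilon/4$, and may assume $\varphi_t<1$. Separating variables in (5) and using $1\le y^4+4(1-y)$ gives

$$\kappa^{2s-2}\,t\le\int_{\varphi_0}^{\varphi_t}\frac{dy}{y^4(1-y)}\le\int_{\varphi_0}^{\varphi_t}\Big(\frac1{1-y}+\frac4{y^4}\Big)dy\le\log\frac1{1-\varphi_t}+\frac4{3\varphi_0^3}.$$

By (iv), $\kappa^{2s-2}=(1-\delta)^{s-1}\ge e^{-2\delta s}\ge e^{-2K}$. The left side is therefore at least

$$\frac3{\varphi_0^3}+\log\frac1\epsilon\ \ge\ \frac4{3\varphi_0^3}+\log\frac4\epsilon,$$

which proves the claim.

**The three statistics.** Since $s\ge2$, we have $|\zeta|\ge|\zeta|^2\ge|\zeta|^s\ge c\ge\varphi$ and $\rho/\kappa=b^{2/s}\ge\varphi$. Together with $\rho\le1$, these give

$$r=\kappa\rho|\zeta|\ge\kappa^2\varphi^2,\qquad \cos s\theta=\frac c{|\zeta|^s}\ge\varphi,\qquad v=\rho^2(1-\kappa^2|\zeta|^2)\le1-\kappa^2\varphi.$$

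So for $t\ge T$, each of $r$, $\cos s\theta$ and $1-v$ is at least

$$\kappa^2\varphi^2\ge(1-\epsilon/2)(1-\epsilon/4)^2\ge1-\epsilon.\qquad∎$$

## D Proof of Corollary 4.4

Put $d_k=\sqrt k\,\sigma_k$. The series for $\arctan$ gives $\xi^{2k}/k\le|d_k|^2\le4\xi^{2k}/k$. In particular, $A$ is almost surely injective. For $N\ge4$, these bounds give

$$\min_{k\le\sqrt N}|d_k|^2\ge\frac1{16\sqrt N},\qquad\sum_{k\ge1}|d_k|^2\le2\log N,\qquad\sum_{k>N}|d_k|^2\le\frac{4e^{-2\sqrt N}}{\sqrt N}.$$

Following [13], write the first $N$ rows of $A$ as $DX$, with $D=\operatorname{diag}(d_1,\dots,d_N)$ and $X_{kj}=a_j^k$. Let $h\in\mathbb C^N$ consist of the first $N$ entries of $h^*$.

The matrix $XX^\dagger/M-I$ has zero diagonal, and each other entry has second moment $1/M$. Its expected squared Frobenius norm is thus at most $1/N$. By Markov's inequality, $XX^\dagger\succeq\frac M2I$ with probability at least $1-4/N$. Fix frozen weights for which this holds.

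**Approximation.** The vector $y=X^\dagger(XX^\dagger)^{-1}D^{-1}h$ satisfies $DXy=h$ and $\|y\|^2\le32\sqrt N/M$. Applying Cauchy–Schwarz to the remaining rows of $A$,

$$\delta\le\|Ay-h^*\|^2\le M\|y\|^2\sum_{k>N}|d_k|^2\le128\,e^{-2\sqrt N}.$$

So (iv) holds with $K=1$ for large $N$. Condition (iii) holds by the normalization of $w_0$.

**Correlation and phase.** The variable $\langle A\omega,h^*\rangle$ is a circular complex Gaussian with variance $\|X^\dagger D^\dagger h\|^2\ge M/(32\sqrt N)$. Its squared modulus is exponentially distributed, so it is at least $1/100$ of this variance with probability at least $0.99$.

Also $\mathbb E\|A\omega\|^2\le2M\log N$, so $\|A\omega\|^2\le200M\log N$ with probability at least $0.99$. On these two events,

$$r_0^2\ge\frac{10^{-6}}{\sqrt N\log N}.$$

The phase $\theta_0$ is uniform, so $\cos s\theta_0\ge\frac14$ with probability $\arccos(\frac14)/\pi>0.41$. All the events hold together with probability at least $0.39-4/N$, which exceeds $1/3$ for large $N$. Theorem 4.2 then gives the stated time. ∎
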